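\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\teta}{\tilde\eta}

\title{\LARGE Large Stepsize Gradient Descent for Non-Homogeneous Predictors:\\
A Short Proof of Margin Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cai, Wu, Mei, Lindsey, and Bartlett (2024) analyzed gradient descent (GD) with an arbitrary constant stepsize on Lipschitz, smooth, nearly homogeneous predictors under the logistic loss. Their main theorem says that after the risk crosses an explicit threshold, it decays as $\Theta(1/t)$, the parameter norm grows as $\Theta(\log t)$, and the normalized margin is nearly increasing. We prove the whole theorem, with the same assumptions and thresholds, from two elementary lemmas. We subtract a multiple of the risk from the usual soft margin. This one linear term pays for both the discretization error and the gap between the logistic and exponential losses, and monotonicity then follows from the triangle inequality. The constant in the margin approximation, exponential in the stepsize in the original proof, becomes independent of the stepsize. With a perceptron argument, the same estimates also give short proofs of the phase transition and acceleration results for two-layer networks.
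\end{abstract}

\section{Introduction}

On separable data, \emph{gradient descent} (GD) with the logistic loss keeps enlarging the margin after every example is classified correctly. For small stepsizes, this is known for linear predictors \citep{soudry2018,ji2018} and homogeneous networks \citep{lyu2020}. Large stepsizes can make the risk oscillate \citep{cohen2021}. In logistic regression, the oscillation eventually gives way to a \emph{stable phase} of monotone decrease \citep{wu2024}.

The main theorem of \citet[Theorem~2.2]{cai2024} establishes both the stable phase and the improvement of the margin, for any constant stepsize and for predictors that are only nearly homogeneous. Its proof adapts the discrete-time analysis of \citet{lyu2020}, and passes through three surrogate margins and eighteen lemmas. This paper gives a self-contained proof with one surrogate margin and two lemmas.

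\paragraph{Setup.}
We are given examples $(\x_i,y_i)_{i=1}^n$ with $y_i\in\{\pm1\}$, and a predictor $f(\w;\x)$ that is continuously differentiable in $\w$. The empirical risk is
\[
L(\w):=\frac1n\sum_{i=1}^n\ell\big(q_i(\w)\big),\qquad
q_i(\w):=y_if(\w;\x_i),\qquad \ell(z):=\log(1+e^{-z}).
\]
For any initialization $\w_0$ and any stepsize $\teta>0$, the iterates are
\begin{equation}\label{eq:gd}
\w_{t+1}:=\w_t-\teta\nabla L(\w_t),\qquad t\ge0. \tag{GD}
\end{equation}

\paragraph{Observation.}
A step of length $d$ adds at most $d$ to $\|\w\|$. So a positive ratio $V(\w)/\|\w\|$ cannot decrease if the step adds at least $d$ times that ratio to $V$. For homogeneous predictors, the exponential loss, and infinitesimal steps, this works with the soft margin $V=\log(1/(nL))$ \citep{tsilivis2024}; see also \citet{chatterji2021}. In our setting, the gain in the soft margin can fall short by two relative errors. One is of order $\teta L$ and comes from the finite step. The other is of order $nL$ and comes from the logistic loss. Both are proportional to $L$, while $\log(1/L)$ has slope $-1/L$. Changing that slope by a \emph{constant} therefore cancels both.

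\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item We give a short proof of the main theorem of \citet{cai2024} at full strength (Theorem~\ref{thm:main}). All constants are explicit, and the constant in the margin approximation depends only on the sample size and the homogeneity error.
\item As a by-product, we recover their phase transition bound and their $O(1/T^2)$ rate for two-layer networks (Theorem~\ref{thm:phase} and Corollary~\ref{cor:acc}), without first bounding the average risk in the oscillatory phase.
\end{enumerate}

\section{Stable Phase and Margin Improvement}\label{sec:stable}

We work under the conditions of \citet{cai2024}, written here in terms of $q_i=y_if(\cdot\,;\x_i)$.

\begin{assumption}[Model conditions]\label{as:model}
There are constants $\rho>0$ and $\beta,\kappa\ge0$ such that, for all $i$, $\w$, and $\vv$:
\begin{enumerate}[label=\Alph*.,leftmargin=*]
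\item \textbf{Lipschitzness.} $\|\nabla q_i(\w)\|\le\rho$.
\item \textbf{Smoothness.} $\|\nabla q_i(\w)-\nabla q_i(\vv)\|\le\beta\|\w-\vv\|$.
\item \textbf{Near-homogeneity.} $|q_i(\w)-\langle\nabla q_i(\w),\w\rangle|\le\kappa$.
\end{enumerate}
\end{assumption}

Two-layer networks with a fixed output layer and GELU, SiLU, or softplus activation are typical examples.

\paragraph{A linearly corrected margin.}
The \emph{normalized margin} is $\bar\gamma(\w):=\min_iq_i(\w)/\|\w\|$. Our \emph{modified margin} is
\begin{equation}\label{eq:margin}
\gamma^c(\w):=\frac{V(\w)}{\|\w\|},\qquad
V(\w):=\log\frac1{nL(\w)}-\kappa-(n+b)L(\w),\qquad
b:=\teta(2\rho^2+\beta).
\end{equation}
The logarithm is from \citet{lyu2020}, and the shift by $\kappa$ is from \citet{cai2024}. The last term of $V$ is what shortens the proof of the next theorem, which is given in Appendix~\ref{app:stable}.

\begin{theorem}[Stable phase and margin improvement]\label{thm:main}
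Run \eqref{eq:gd} under Assumptions~\ref{as:model}A and~\ref{as:model}B. If some $r\ge0$ satisfies
\begin{equation}\label{eq:th1}
L(\w_r)\le\frac1{\teta(2\rho^2+\beta)},
\end{equation}
then $(L(\w_t))_{t\ge r}$ is non-increasing. Suppose also that Assumption~\ref{as:model}C holds and that some $s\ge0$ satisfies
\begin{equation}\label{eq:th2}
L(\w_s)\le\min\Big\{\frac1{2ne^{\kappa+2}},\ \frac1{\teta(4\rho^2+2\beta)}\Big\}.
\end{equation}
Let $D:=\kappa+2+\log n$. Then the following hold for all $t\ge s$.
\begin{itemize}[leftmargin=*]
\item \textbf{Risk convergence.} $L(\w_t)=\Theta(1/t)$. Explicitly,
\[
\frac{2\teta}{\|\w_s\|^2}(t-s)\le\frac1{L(\w_t)}-\frac1{L(\w_s)}\le2\teta\rho^2(t-s).
\]
\item \textbf{Parameter increase.} $\|\w_{t+1}\|>\|\w_t\|>0$ and $\|\w_t\|=\Theta(\log t)$. Explicitly,
\[
\frac1{D\rho}\log\frac1{L(\w_t)}\le\|\w_t\|\le\frac{\|\w_s\|}2\log\frac1{L(\w_t)}.
\]
\item \textbf{Margin improvement.} $0<\gamma^c(\w_t)<\gamma^c(\w_{t+1})\le\rho$, and
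\[
\gamma^c(\w_t)\le\bar\gamma(\w_t)\le\bigg(1+\frac{D^2}{\log(1/L(\w_t))}\bigg)\gamma^c(\w_t).
\]
In particular, $\bar\gamma(\w_t)$ and $\gamma^c(\w_t)$ converge to the same positive limit.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} contains every assertion of \citet[Theorem~2.2]{cai2024}. That theorem claims the existence of a modified margin with these properties, with an unspecified constant $c$ in place of $D^2$. The constant produced by its proof exceeds $e^{2b}$, whereas $D^2$ does not involve $\teta$, $\rho$, or $\beta$. The monotonicity of the particular margin constructed there also follows from ours (Appendix~\ref{app:remarks}).

\paragraph{Limitations.}
Like the original, Theorem~\ref{thm:main} is conditional on GD reaching the threshold, and it concerns near-homogeneity of degree one. It does not address the convergence of the direction $\w_t/\|\w_t\|$.

\paragraph{Comparisons to existing works.}
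The original proof has four components that are not needed here.
\begin{enumerate}[leftmargin=*]
\item It handles the logistic loss through the function $-\log\ell$, its inverse, and calculus estimates for both. We use the identity $-\ell'=1-e^{-\ell}$, and charge the resulting error to the term $nL$ in \eqref{eq:margin}.
\item It splits the gradient into radial and tangential parts and bounds $\|\w_{t+1}\|^2-\|\w_t\|^2$ to second order. We use the triangle inequality, which has no second-order error.
\item It absorbs the errors into a nonlinear transform of the risk, which must be shown to be convex and to satisfy a differential inequality. We use the term $bL$ and the bound $\log x\ge1-1/x$.
\item It bounds the margin from above by integrating the near-homogeneity condition along rays. For us, $\gamma^c\le\rho$ is part of the inequality that drives the monotonicity.
\end{enumerate}
What remains is a descent lemma and a lower bound on $\langle-\nabla L(\w),\w\rangle$. We prove each in a few lines.

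\section{Phase Transition and Fast Optimization}\label{sec:phase}

This section is not needed for Theorem~\ref{thm:main}. It shows that the same estimates also control the time needed to reach \eqref{eq:th2} in the two-layer setting of \citet{cai2024}.

\begin{assumption}[Two-layer network and separable data]\label{as:net}
The predictor is $f(\w;\x)=\frac1m\sum_{j=1}^ma_j\phi(\x^\top\w^{(j)})$, with fixed $a_j\in\{\pm1\}$ and $\w=(\w^{(j)})_{j=1}^m$. Moreover:
\begin{enumerate}[label=\Alph*.,leftmargin=*]
\item \textbf{Activation.} $\phi'$ is $\tilde\beta$-Lipschitz, and for all $z$ we have $0<\alpha\le|\phi'(z)|\le1$ and $|\phi(z)-z\phi'(z)|\le\kappa$.
\item \textbf{Data.} For some unit vector $\w_*$ and all $i$, we have $\|\x_i\|\le1$ and $y_i\x_i^\top\w_*\ge\gamma>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Phase transition]\label{thm:phase}
Under Assumption~\ref{as:net}, run \eqref{eq:gd} with $\teta=m\eta$ for any $\eta>0$. Let $c_1:=4e^{\kappa+2}$, $c_2:=8+4\tilde\beta$, and $K:=c_1n+c_2\eta$.
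\begin{itemize}[leftmargin=*]
\item \textbf{Phase transition time.} Condition \eqref{eq:th2} holds for some $s\le\tau$, where
\[
\tau:=\frac{10+\kappa}{\alpha^2\gamma^2}\max\Big\{c_2\eta,\ c_1n,\ \frac K\eta\log\frac K\eta,\ \frac K\eta\cdot\frac{\|\w_0\|}{\sqrt m}\Big\}.
\]
\item \textbf{Risk in the stable phase.} $(L(\w_t))_{t\ge s}$ is decreasing, and $L(\w_t)\le2/\big(\alpha^2\gamma^2\eta(t-s)\big)$ for $t>s$.
\end{itemize}
\end{theorem}

This is the bound derived in the proof of \citet[Theorem~4.1]{cai2024}, with $10+\kappa$ in place of $128(1+4\kappa)$. We compare with their proof because the statement in their arXiv version drops the factor $\gamma^{-2}$ and swaps $c_1$ and $c_2$ in the first two entries.

\paragraph{Fast optimization.}
Taking the stepsize proportional to the number of steps gives their accelerated rate \citep[Corollary~4.2]{cai2024}. Both results of this section are proved in Appendix~\ref{app:phase}.

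\begin{corollary}[Acceleration]\label{cor:acc}
In the setting of Theorem~\ref{thm:phase}, let
\[
T\ge\frac{256(1+4\kappa)}{\alpha^2\gamma^2}\max\Big\{c_1n,\ 4c_2^2,\ \frac{2c_2\|\w_0\|}{\sqrt m}\Big\},
\qquad \eta:=\frac{\alpha^2\gamma^2T}{256(1+4\kappa)c_2}.
\]
Then $\tau\le T/2$ and $L(\w_T)\le1024(1+4\kappa)c_2/(\alpha^4\gamma^4T^2)$.
\end{corollary}

\section{Related Works}

\paragraph{Large stepsizes and the perceptron.}
The two-phase analysis of logistic regression is due to \citet{wu2024}, from whom we take the use of the gradient potential $G$ defined in Appendix~\ref{app:stable}. They, and \citet{cai2024}, bound the transition time by combining a split comparator with the perceptron argument of \citet{novikoff1962}. Appendix~\ref{app:phase} uses Novikoff's argument alone. \citet{tyurin2024} relates GD to the batch perceptron as the stepsize tends to infinity. For linear predictors and large stepsizes, \citet{crawshaw2026} and \citet{gong2026} obtain much shorter transition times. The latter paper also uses a radial bound like our \eqref{eq:radial}.

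\paragraph{Comparison with \citet{lyu2020} and \citet{cai2024,cai2025}.}
Tracking a soft margin, and using Euler's identity to align $-\nabla L$ with $\w$, are ideas of \citet{lyu2020}. The statements we prove are those of \citet{cai2024} up to constants, and like them we obtain the risk rate by telescoping $1/L$. \citet{cai2025} treat every degree of near-homogeneity under the exponential loss, and also prove directional convergence to a KKT point. Their margin for GD again rests on a nonlinear transform of the risk.

\paragraph{Comparison with \citet{chatterji2021} and \citet{tsilivis2024}.}
These are the closest arguments to ours, and both already use the triangle inequality in place of the radial--tangential decomposition. \citet[Theorem~3.1]{tsilivis2024} work in continuous time with exactly homogeneous networks, so no discretization error arises. \citet{chatterji2021} work in discrete time with the logistic loss. For networks that are nearly homogeneous of degree $H+1$, they show that $\log(1/L)/\|\w\|^H$ does not decrease, and the spare power of the norm absorbs their errors. That ratio is not the normalized margin, and in degree one its analogue would say only that the risk decreases. The linear correction in \eqref{eq:margin} lets the argument run in discrete time at the exact exponent.

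\section{Conclusion}

Margin improvement for large stepsize GD follows from a descent lemma, an approximate Euler identity, and the triangle inequality, once a multiple of the risk is subtracted from the soft margin. The rates for the risk and the parameter norm come from the same inequalities. It would be interesting to know whether a correction of this kind also shortens the proofs of directional convergence.

\appendix

\section{Stable Phase Analysis}\label{app:stable}

Appendices~\ref{app:point}--\ref{app:proof} contain the complete proof of Theorem~\ref{thm:main}. They rely on no cited result.

\paragraph{Notation.}
Let $p_i:=-\ell'(q_i)=1/(1+e^{q_i})\in(0,1)$ and $G:=\frac1n\sum_ip_i$. A subscript $t$ on $L$, $\nabla L$, $G$, $V$, or $\gamma^c$ denotes the value at $\w_t$. By the chain rule and Assumption~\ref{as:model}A,
\begin{equation}\label{eq:grad}
-\nabla L=\frac1n\sum_{i=1}^np_i\nabla q_i,\qquad \|\nabla L\|\le\rho G.
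\end{equation}

\subsection{Pointwise Bounds}\label{app:point}

\begin{lemma}[Pointwise bounds]\label{lem:point}
At every $\w$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $G\le L$ and $1/G\le1/L+n$.
\item $V+\kappa\le\min_iq_i\le\log(1/L)$.
\item Under Assumption~\ref{as:model}C, $\langle-\nabla L,\w\rangle\ge GV$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell_i:=\ell(q_i)\le nL$. Since $e^{-\ell_i}=1/(1+e^{-q_i})$, we have
\[
p_i=1-e^{-\ell_i}\qquad\text{and}\qquad q_i=\log(1/p_i)-\ell_i.
\]
The first identity and $e^x\ge1+x$ give $\ell_i\ge p_i\ge\ell_i/(1+\ell_i)\ge\ell_i/(1+nL)$. Averaging over $i$ proves (a). The second identity then gives $q_i\ge\log(1/(nL))-nL\ge V+\kappa$. Together with $L\le\max_i\ell_i\le\max_ie^{-q_i}$, this proves (b). Finally, $\langle\nabla q_i,\w\rangle\ge q_i-\kappa\ge V$, so (c) follows from \eqref{eq:grad}.
\end{proof}

\subsection{Decrease of the Loss}

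\begin{lemma}[Descent]\label{lem:descent}
Under Assumptions~\ref{as:model}A and~\ref{as:model}B, if $bL_t\le1$, then
\[
L_t-L_{t+1}\ge\frac{\teta\|\nabla L_t\|^2}{1+bG_t}.
\]
\end{lemma}

\begin{proof}
Let $\Delta:=-\teta\nabla L_t$ and $\delta_i:=q_i(\w_{t+1})-q_i(\w_t)$, and evaluate $q_i$, $\nabla q_i$, and $p_i$ at $\w_t$. Lipschitzness and smoothness give
\[
|\delta_i|\le\rho\|\Delta\|\le\teta\rho^2L_t\le1,\qquad
\delta_i\ge\langle\nabla q_i,\Delta\rangle-\tfrac\beta2\|\Delta\|^2.
\]
Using $\log(1+x)\le x$, and $e^{-\delta}\le1-\delta+\delta^2$ for $|\delta|\le1$, we get
\[
\ell(q_i+\delta_i)-\ell(q_i)=\log\big(1+p_i(e^{-\delta_i}-1)\big)
\le p_i(\delta_i^2-\delta_i)
\le p_i\Big(\big(\rho^2+\tfrac\beta2\big)\|\Delta\|^2-\langle\nabla q_i,\Delta\rangle\Big).
\]
Averaging over $i$ yields $L_t-L_{t+1}\ge(1-bG_t/2)\,\teta\|\nabla L_t\|^2$. The claim follows because $1-x/2\ge1/(1+x)$ for $x=bG_t\in[0,1]$.
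\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Step 1. Stable phase.}
Condition \eqref{eq:th1} reads $bL_r\le1$, so the first claim follows from Lemma~\ref{lem:descent} by induction. Now assume \eqref{eq:th2} and let $t\ge s$. The first claim gives $L_t\le L_s$, and hence
\begin{equation}\label{eq:small}
bL_t\le\tfrac12,\qquad nL_t\le\tfrac1{10},\qquad V_t\ge2+\log2-\tfrac1{10}-\tfrac12>2.
\end{equation}
By Lemma~\ref{lem:point}(c), $\langle-\nabla L_t,\w_t\rangle\ge G_tV_t>0$. Thus $\w_t$ and $\nabla L_t$ are nonzero, $\|\w_{t+1}\|>\|\w_t\|$, and $L_{t+1}<L_t$. Moreover, Cauchy--Schwarz and \eqref{eq:grad} give
\begin{equation}\label{eq:sandwich}
0<\gamma^c_t\le\frac{\|\nabla L_t\|}{G_t}\le\rho.
\end{equation}

\medskip\noindent
\textbf{Step 2. The modified margin increases.}
By the definition of $V$,
\begin{align*}
V_{t+1}-V_t
&>\Big(\frac1{L_t}+n+b\Big)(L_t-L_{t+1}) &&\text{since }\log\frac{L_t}{L_{t+1}}>1-\frac{L_{t+1}}{L_t}\\
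&\ge\frac{1+bG_t}{G_t}\,(L_t-L_{t+1}) &&\text{by Lemma~\ref{lem:point}(a)}\\
&\ge\frac{\|\nabla L_t\|}{G_t}\cdot\teta\|\nabla L_t\| &&\text{by Lemma~\ref{lem:descent}}\\
&\ge\gamma^c_t\,\|\w_{t+1}-\w_t\| &&\text{by \eqref{eq:sandwich}.}
\end{align*}
Add $V_t=\gamma^c_t\|\w_t\|$ and apply the triangle inequality. This gives $V_{t+1}>\gamma^c_t\|\w_{t+1}\|$, that is, $\gamma^c_{t+1}>\gamma^c_t$. In particular, by \eqref{eq:small} and \eqref{eq:sandwich},
\begin{equation}\label{eq:range}
\frac2{\|\w_s\|}\le\gamma^c_t\le\frac{\|\nabla L_t\|}{G_t}\le\rho.
\end{equation}

\medskip\noindent
\textbf{Step 3. Rate of the risk.}
By Lemmas~\ref{lem:descent} and~\ref{lem:point}(a), and then \eqref{eq:small},
\begin{equation}\label{eq:rate}
\frac1{L_{t+1}}-\frac1{L_t}\ge\frac{L_t-L_{t+1}}{L_t^2}
\ge\frac{\teta}{(1+bL_t)(1+nL_t)^2}\cdot\frac{\|\nabla L_t\|^2}{G_t^2}
\ge\frac{\teta}2\cdot\frac{\|\nabla L_t\|^2}{G_t^2},
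\end{equation}
which is at least $2\teta/\|\w_s\|^2$ by \eqref{eq:range}. For the other direction, $\|\nabla L\|\le\rho L$ everywhere, so $\log L$ is $\rho$-Lipschitz. As $\teta\rho^2L_t\le1$,
\[
\frac{L_t}{L_{t+1}}\le e^{\teta\rho^2L_t}\le1+2\teta\rho^2L_t,
\qquad\text{that is,}\qquad \frac1{L_{t+1}}-\frac1{L_t}\le2\teta\rho^2.
\]
Summing over the steps from $s$ to $t-1$ proves the risk bounds.

\medskip\noindent
\textbf{Step 4. Parameter norm and normalized margin.}
By Lemma~\ref{lem:point}(b), \eqref{eq:margin}, and \eqref{eq:small},
\begin{equation}\label{eq:compare}
V_t\le\min_iq_i(\w_t)\le\log\frac1{L_t}\le V_t+D\le DV_t,
\end{equation}
where the last step uses $V_t\ge2$ and $D\ge2$. Since $\|\w_t\|=V_t/\gamma^c_t$, the bounds on $\|\w_t\|$ follow from \eqref{eq:range} and \eqref{eq:compare}, and Step~3 turns them into $\Theta(\log t)$. Also by \eqref{eq:compare},
\[
1\le\frac{\bar\gamma(\w_t)}{\gamma^c_t}\le1+\frac D{V_t}\le1+\frac{D^2}{\log(1/L_t)}.
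\]
The sequence $\gamma^c_t$ is positive, increasing, and bounded, and $L_t\to0$. So both margins converge to the same positive limit.
\end{proof}

\subsection{Further Consequences}\label{app:remarks}

\paragraph{The original modified margin.}
Let $U:=\log(1/(2ne^\kappa L))$. The margin constructed by \citet{cai2024} is $Ue^{-(1+2b)/U}/\|\w\|$. It equals $R\gamma^c$, where $R:=Ue^{-(1+2b)/U}/V$ is a function of $U$ alone. When $L$ is below the threshold in \eqref{eq:th2}, we have $V=U+\log2-(n+b)L\ge U\ge2$, so $0<R\le1$. Since $dL/dU=-L$ and $nLU\le Ue^{-U}\le1$,
\[
\frac{d\log R}{dU}=\frac1U+\frac{1+2b}{U^2}-\frac{1+(n+b)L}V
\ge\frac{1+2b-(n+b)LU}{U^2}\ge0.
\]
As $U$ increases along the iterates for $t\ge s$, that margin is also increasing and bounded.

\paragraph{Other norms.}
Let $\|\cdot\|$ be any norm, and measure gradients in the dual norm $\|\cdot\|_*$, including in Assumption~\ref{as:model}. A steepest descent step $\Delta$ satisfies $\|\Delta\|=\teta\|\nabla L\|_*$ and $\langle\nabla L,\Delta\rangle=-\teta\|\nabla L\|_*^2$. Apart from the claim $\|\w_{t+1}\|>\|\w_t\|$, the proof uses only these two properties of the step, with the dual norm inequality in place of Cauchy--Schwarz. All other conclusions of Theorem~\ref{thm:main} therefore hold for steepest descent.

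\section{Phase Transition Analysis}\label{app:phase}

We keep the notation of Appendix~\ref{app:stable}. Under Assumption~\ref{as:net}, the $j$-th block of $\nabla q_i$ is $a_j\phi'(\x_i^\top\w^{(j)})y_i\x_i/m$. So Assumption~\ref{as:model} holds with $\rho=1/\sqrt m$, $\beta=\tilde\beta/m$, and the same $\kappa$, and $b=(2+\tilde\beta)\eta$. The continuous function $\phi'$ never vanishes. Replacing $(\phi,a_j)$ by $(-\phi,-a_j)$ if needed, we may assume $\phi'\ge\alpha$. The unit vector $\uu:=(a_j\w_*)_{j=1}^m/\sqrt m$ then satisfies, at every $\w$,
\begin{equation}\label{eq:perceptron}
\langle-\nabla L,\uu\rangle\ge\mu G,\qquad\mu:=\alpha\gamma/\sqrt m.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:phase}}

\begin{proof}
Suppose that $N\ge1$ and $G_t>1/K$ for all $t<N$. Let $Z:=\teta\sum_{t<N}G_t\ge\teta N/K$. We bound $\|\w_N\|$ from both sides in terms of $Z$.

For $t<N$, near-homogeneity, the bound $q_i\le\log(1/p_i)$, and the concavity of $p\log(1/p)$ give
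\begin{equation}\label{eq:radial}
\langle-\nabla L_t,\w_t\rangle\le\frac1n\sum_{i=1}^np_i\Big(\log\frac1{p_i}+\kappa\Big)
\le G_t\Big(\log\frac1{G_t}+\kappa\Big)\le G_t(\log K+\kappa).
\end{equation}
Also $\teta\|\nabla L_t\|^2\le\eta G_t^2\le\eta G_t$. Expanding $\|\w_{t+1}\|^2$ and summing over $t<N$, we obtain
\[
\|\w_N\|^2\le\|\w_0\|^2+CZ,\qquad C:=2\log K+2\kappa+\eta.
\]
On the other hand, \eqref{eq:perceptron} gives $\|\w_N\|\ge\langle\w_N,\uu\rangle\ge\mu Z-\|\w_0\|$. If $\mu Z\ge\|\w_0\|$, squaring and comparing the two bounds yields
\[
Z\le\frac C{\mu^2}+\frac{2\|\w_0\|}\mu,
\]
and otherwise this inequality is immediate. Now use $\alpha\gamma\le1$, $\log K\le\log(K/\eta)+\eta$, and $\log(K/\eta)\ge\log8>2$:
\[
\alpha^2\gamma^2N\le\frac K\eta\Big(C+\frac{2\|\w_0\|}{\sqrt m}\Big)
\le(2+\kappa)\frac K\eta\log\frac K\eta+3(c_1n+c_2\eta)+\frac{2K}\eta\cdot\frac{\|\w_0\|}{\sqrt m}
\le\alpha^2\gamma^2\tau.
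\]
Hence $N\le\tau$, and so some $s\le\tau$ has $G_s\le1/K$. By Lemma~\ref{lem:point}(a),
\[
1/L_s\ge K-n\ge K/2=2ne^{\kappa+2}+2b,
\]
which implies \eqref{eq:th2}.

For $t\ge s$, \eqref{eq:perceptron} gives $\|\nabla L_t\|/G_t\ge\mu$. Then \eqref{eq:rate} gives $1/L_{t+1}-1/L_t\ge\teta\mu^2/2=\alpha^2\gamma^2\eta/2$. Summing proves the second claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:acc}}

\begin{proof}
The condition on $T$ says that $c_2\eta\ge\max\{c_1n,\,4c_2^2,\,2c_2\|\w_0\|/\sqrt m\}$. So $K/\eta\le2c_2$, and the maximum in the definition of $\tau$ equals $c_2\eta$. Therefore
\[
\tau=\frac{(10+\kappa)T}{256(1+4\kappa)}\le\frac T2,
\]
and Theorem~\ref{thm:phase} gives $L(\w_T)\le4/(\alpha^2\gamma^2\eta T)$. Substituting the value of $\eta$ finishes the proof.
\end{proof}

\end{document}
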